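# Escape Rates of Warm-Started Bilevel Optimization under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of Riemannian bilevel optimization with a manifold of lower-level minimizers assumes that the lower iterates stay bounded. We determine the exponent at which this assumption can fail. We consider warm-started descent methods on manifolds of bounded geometry, with upper iterates in a compact set of dimension $d\ge2$. The lower level is Polyak–Łojasiewicz and uniformly regular near its minimizers, the upper objective is constant on each solution set, and the hyper-objective is of class $C^{k-1,1}$, $k\ge2$. We prove that $T$ steps displace the lower iterate by $O(T^\alpha)$, where

$$\alpha=\min\Big\{\frac12,\ \frac{d-1}{d-1+k}\Big\}.$$

Every smaller exponent is attained on a fixed Euclidean problem by the R-HJFBiO algorithm, for all of its admissible stepsizes. Under the usual smoothness $k=2$, the sharp exponent is therefore $1/3$ for $d=2$ and $1/2$ for $d\ge3$. For least-squares lower levels of corank one, we characterize when escape is possible. Whenever it is, some smooth upper objective makes the $O(1/T)$ stationarity rate fail under the prescribed stepsize cap.

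## 1 Introduction

Single-loop bilevel methods take one lower-level gradient step after each change of the upper variable. Under strong convexity, the lower iterate follows a unique minimizer and is bounded whenever the upper iterate is. We study what happens when there are many minimizers. The problem is

$$\min_{x\in\mathcal M_x}F(x):=f(x,y^\star(x)),\qquad y^\star(x)\in S(x):=\arg\min_{y\in\mathcal M_y}g(x,y),\tag{1}$$

where $g(x,\cdot)$ satisfies the Polyak–Łojasiewicz (PL) inequality and $f(x,\cdot)$ is constant on $S(x)$.

Li et al. [12] introduce R-HJFBiO for (1) and prove an $O(1/T)$ bound on the averaged squared hypergradient. Their theorem assumes that all iterates lie in a bounded domain, and its stepsizes use constants taken over that domain. They leave the relaxation of this hypothesis open.

A compact sublevel set of $F$ controls the upper iterates. It gives no control along $S(x)$, where both objectives are constant. Moreover, a smooth globally PL function on Euclidean space has either one minimizer or an unbounded set of them [4].

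To first order, the lower iterate follows the horizontal lift of [12, Lemma 28]. The lift of a closed loop need not close, so each circuit of the upper iterate can shift the lower iterate along $S(x)$. The question is how much displacement a descent method can accumulate in this way.

**Our contributions.** **(i)** We bound the displacement by $O(T^\alpha)$ for a class of warm-started descent methods (Theorem 5). This improves on the $O(\sqrt T)$ bound from square-summable steps whenever $d\le k$. **(ii)** We show that $\alpha$ is optimal for all $d,k\ge2$ (Theorem 6). The example satisfies every hypothesis of the deterministic theorem of [12] except the finite diameter of the lower domain. **(iii)** For least-squares lower levels of corank one, we show that escape is possible exactly when an explicit one-form is not closed (Theorem 8). In that case, for $k=2$ and $d\ge3$, the stepsize cap of [12] can limit the rate to $T^{-1/2-\eta}$ for any given $\eta>0$. Appendix A discusses related work.

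## 2 Preliminary

**Geometric setup.** Both manifolds are smooth, complete and of *bounded geometry*. By this we mean that normal coordinates exist on all balls of some radius $r_0$, and that in them the metric, its inverse and its first two derivatives are uniformly bounded. Compact and homogeneous manifolds qualify. We write $d=\dim\mathcal M_x$ and fix a compact set $K\subset\mathcal M_x$.

**Notation.** As in [12], $\mathcal G$ denotes the Riemannian gradient, and

$$H=\operatorname{Hess}_yg,\qquad B=\mathcal G^2_{yx}g,\qquad N=-H^\dagger B.$$

The class $C^{k-1,1}$ consists of functions whose derivatives of order $k-1$ are locally Lipschitz. For integers $d,k\ge2$, set

$$s=\min\Big\{1,\frac{d-1}{k}\Big\},\qquad \alpha=\frac{s}{1+s}.$$

For $0<s'<s$ we write $\alpha'=s'/(1+s')$, which ranges over $(0,\alpha)$. The letters $c,C$ denote positive constants independent of the iteration count.

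**Assumption 1 (Lower level).** *The function $g$ is $C^2$, and for some $\mu>0$ and all $(x,y)$,*

$$\tfrac12\|\mathcal G_yg(x,y)\|^2\ge\mu\big(g(x,y)-\min g(x,\cdot)\big).$$

*For every $R$, the operators $H$ and $B$ are bounded, and Lipschitz under parallel transport, on the $R$-neighborhood of $\{(x,y):x\in K,\ y\in S(x)\}$.*

Under this assumption, $S(x)$ is a $C^1$ submanifold with tangent space $\ker H$, and the nonzero eigenvalues of $H$ on $S(x)$ are at least $\mu$. We also have the error bound $\mu\operatorname{dist}(y,S(x))\le\|\mathcal G_yg(x,y)\|$. See [16, 4] for these facts.

**Assumption 2 (Compatibility and smoothness).** *The function $f(x,\cdot)$ is constant on $S(x)$, and its value $F(x)$ is of class $C^{k-1,1}$.*

The regularity assumed in [12] corresponds to $k=2$. Our results apply to the following class of methods, in which $E_t$ plays the role of a tracking error.

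**Definition 3 (Descent run).** *Let $A\ge1$, $0<\gamma\le1$ and $\Lambda<\infty$. For a finite or infinite sequence $(x_t,y_t,E_t)$ with $E_t\ge0$, put*

$$\Psi_t=F(x_t)+E_t,\qquad r_t^2=\|\mathcal GF(x_t)\|^2+E_t.$$

*The sequence is a descent run with constants $(A,\gamma,\Lambda)$ if*

- *(D1)* $\ \Psi_t-\Psi_{t+1}\ge A^{-1}\big(\gamma r_t^2+\gamma^{-1}\operatorname{dist}(x_t,x_{t+1})^2\big)$;
- *(D2)* $\ \operatorname{dist}(x_t,x_{t+1})\le Ar_t$;
- *(D3)* $\ y_{t+1}=\operatorname{Exp}_{y_t}(-\lambda_t\mathcal G_yg(x_t,y_t))$ *with* $0\le\lambda_t\le A$, *and* $\sum_t\operatorname{dist}(y_t,S(x_t))^2\le\Lambda$.

**The R-HJFBiO iteration.** In Euclidean space and without a regularizer, Algorithm 1 of [12] reads

$$\begin{aligned}
y_{t+1}&=y_t-\lambda\nabla_yg,\\
x_{t+1}&=x_t-\gamma w_t,\qquad w_t=\nabla_xf-\widetilde J[v_t],\\
v_{t+1}&=\Pi_{r_v}P_t\big(v_t-\tau(\mathcal S_tv_t-\nabla_yf)\big).
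\end{aligned}\tag{2}$$

All derivatives are evaluated at $(x_t,y_t)$. The vector $\widetilde J[v]$ is the central difference of $\nabla_xg$ in the $y$-direction $v$, with step $\delta_\varepsilon$. The operator $\mathcal S_t$ is obtained from the exact or finite-difference Hessian by deleting eigenvalues of magnitude below $\mu_c$ and replacing the others by their magnitudes, capped at $L_g$. The map $P_t$ projects onto its range, and $\Pi_{r_v}$ projects onto a ball of radius $r_v\ge\sup\|\nabla_yf\|/\mu_c$.

**Remark 4 (R-HJFBiO as a descent run).** Take $E_t$ to be the lower-level gap plus the squared error of $v_t$. Inequalities (45) and (54) of [12] then give (D1)–(D3) for as long as $r_t$ exceeds a constant multiple of $\delta_\varepsilon$. With exact derivative products they give them for all $t$. In flat space, the constants in those inequalities involve the derivative bounds but not the diameter of the domain. For our examples we verify the required inequalities directly.

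## 3 Escape Rates and Guarantees

### 3.1 The sharp exponent

**Theorem 5 (Upper bound).** *Let $d,k\ge2$ and let Assumptions 1 and 2 hold. Every descent run of $T$ steps with upper iterates in $K$ satisfies*

$$\operatorname{dist}(y_1,y_{T+1})\le CT^{\alpha}.$$

*If also $\|\mathcal GF(x_t)\|^2\ge\varepsilon$ for all $t\le T$, where $0<\varepsilon\le1$, then*

$$\operatorname{dist}(y_1,y_{T+1})\le C\varepsilon^{-s/2}.$$

*The constant $C$ depends only on the problem, $K$, $(A,\gamma,\Lambda)$ and $\Psi_1$.*

In particular, the displacement is at most $T^{o(1)}$ when $F$ is $C^\infty$.

For the lower bound, let $x\in\mathbb R^d$, $\zeta(x)=x^{(1)}+ix^{(2)}$, and $y=(u,z,q)\in\mathbb R^d\times\mathbb C\times\mathbb R$. Define

$$g(x,y)=\tfrac12\|u-x\|^2+\tfrac12\big|z-\overline{\zeta(x)}\,e^{iq}\big|^2,\qquad f(x,y)=F(u).\tag{3}$$

Each $S(x)$ is a helix, or a line when $\zeta(x)=0$. Since $\|\nabla_ug\|^2+\|\nabla_zg\|^2=2g$, the PL inequality holds with $\mu=1$. The derivatives of $g$ are bounded wherever $x,u,z$ are bounded, uniformly in $q$. Hence Assumption 1 holds for every compact $K$. The hyper-objective of (3) is $F$.

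**Theorem 6 (Lower bound).** *Let $d,k\ge2$, $0<s'<s$ and $A\ge8$. There are a bounded function $F\in C^{k-1,1}(\mathbb R^d)$, a nonempty open set $\mathcal O$ and a number $E_*>0$ with the following properties.*

*(i) Every infinite descent run on (3) with constants $(A,\gamma,\Lambda)$, $x_1\in\mathcal O$ and $E_1\le E_*$ satisfies $\|x_t\|\le1.1$ for all $t$. For every $T$,*

$$\|y_T-y_1\|\ge c\max\big\{(\gamma T)^{\alpha'},\ \|\nabla F(x_T)\|^{-s'}\big\}-C.$$

*(ii) Start (2) at $x_1\in\mathcal O$, $y_1\in S(x_1)$ and $v_1=(\nabla F(x_1),0,0)$. It produces such a run whenever*

$$0<\lambda\le\tfrac13,\qquad0<\tau\le1,\qquad0<\gamma\le\tfrac14\min\{\lambda,\tau\},\qquad0<\mu_c\le1\le L_g.$$

*This holds for every $\delta_\varepsilon$, with either the exact Hessian or probes along the coordinate basis.*

Thus neither exponent in Theorem 5 can be lowered. The function $F$ does not depend on the horizon or on the stepsizes.

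**Remark 7 (Hypotheses met by the example).** Take $\mathcal U_x=\{\|x\|<2\}$ and $\mathcal U_y=\{\|u\|<3,\ |z|<3\}$. The PL, compatibility and regularity assumptions of [12] hold on these convex sets. The solution graph is smooth, and horizontal lifts and lower-level gradient flows stay in $\mathcal U_y$, which gives (P1)–(P3) of [12]. Appendix C.4 verifies the spectral margin for $\mu_c=1/2$. All stepsizes allowed by (46) of [12] satisfy the conditions in (ii). The only missing hypothesis is $\operatorname{diam}\mathcal U_y<\infty$, and no bounded replacement contains the iterates.

**Proof techniques.** Near one point, a smooth function has few well-separated near-critical values. A descending sequence can therefore pass slowly through the same small region only a limited number of times. Counting these passages bounds the $p$-variation of the upper path for some $p<2$, and Young's inequality transfers the bound to the lift.

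For the lower bound, we build a valley that winds around a circle. Its successive turns are packed along a snowflake arc in the $(d-1)$-dimensional cross-section. Conditions (D1) and (D2) force a run to follow the valley.

### 3.2 Least-squares lower levels

Escape also occurs for underdetermined least squares, the model behind the regression experiments of [12]. Let $\mathcal U\subset\mathbb R^d$ be an open ball and

$$g(x,y)=\tfrac12\|M(x)y-m(x)\|^2,\qquad M(x)\in\mathbb R^{n\times(n+1)}.\tag{4}$$

Assume that $M$ and $m$ are smooth near $\overline{\mathcal U}$, that $M$ has rank $n$ there, and that the nonzero eigenvalues of $M^\top M$ lie in $[\mu,L]$. Let $\nu(x)$ be a smooth unit vector spanning $\ker M(x)$. Define

$$y^0(x)=M(x)^\dagger m(x),\qquad\omega=\langle y^0,\mathrm d\nu\rangle.$$

**Theorem 8 (Dichotomy and loss of the rate).** *Consider (4) with $d\ge2$ and a lower stepsize $0<\lambda\le1/L$.*

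*(i) Suppose $\mathrm d\omega\equiv0$ on $\mathcal U$. Then the iterates $y_{t+1}=y_t-\lambda\nabla_yg(x_t,y_t)$ are bounded for every sequence $x_t\in\mathcal U$ with $\sum_t\|x_{t+1}-x_t\|^2<\infty$.*

*(ii) Suppose $\mathrm d\omega\not\equiv0$ on $\mathcal U$, and let $k\ge2$ and $0<s'<s$. There are a bounded $F\in C^{k-1,1}(\mathbb R^d)$, a point $x_1$ and a constant $c>0$, all independent of the stepsizes, such that the following holds. Run (2) with $f(x,y)=F(x)$, $y_1=y^0(x_1)$, $v_1=0$ and $0<\gamma\le\lambda$. Then $x_t\in\mathcal U$ for all $t$, and*

$$1+\max_{t\le T}\|y_t\|\ge c(\gamma T)^{\alpha'}.\tag{5}$$

*If moreover $\gamma\|\nabla^2_{xy}g(x_t,y_t)\|^2\le1$ for all $t\le T$, then*

$$\frac1T\sum_{t=1}^T\|w_t\|^2=\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\ge c\,T^{-1/(1+2\alpha')}.\tag{6}$$

One equation in two unknowns already falls under (ii). For $M=(\cos x^{(1)},\sin x^{(1)})$ and $m=x^{(2)}$, we get $\omega=-x^{(2)}\mathrm dx^{(1)}$. The lift of a loop then shifts the solution line by the enclosed area.

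**Remark 9 (Meaning of the rate bound).** The cap $\gamma\le\mu_c\tau/(60C_{gxy}^2)$ of [12] implies the condition for (6) whenever $C_{gxy}$ bounds the cross-derivative on a domain containing the first $T$ iterates. So (6) holds even if the domain and the stepsizes are chosen anew for each $T$. For $k=2$, its exponent approaches $3/5$ when $d=2$ and $1/2$ when $d\ge3$.

The bound concerns this stepsize rule. In the example, the upper iteration would keep its $O(1/T)$ rate if the cap were ignored. Note also that in case (ii), hypothesis (P2) of [12] fails over $\mathcal U$ for every bounded lower domain, because repeated lifts of a suitable triangle are unbounded.

## 4 Conclusion

We determined the worst-case exponent at which warm-started lower iterates escape along a manifold of minimizers. It depends only on the upper dimension and the smoothness of the hyper-objective. Boundedness of the lower iterates does not follow from the other hypotheses of [12], and shrinking the constant stepsizes does not restore it.

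**Limitations.** The examples attain every exponent below $\alpha$, and we do not settle the endpoint. The results concern deterministic, unregularized, warm-started runs. They are not oracle lower bounds, since a method that restarts its inner solver from a fixed point can keep its lower iterates bounded. On curved lower manifolds, Theorem 5 needs descent constants that are independent of the domain, whereas those stated in [12] involve its diameter.

## A Related Work

**Bilevel optimization with many minimizers.** Stationarity guarantees under PL conditions appear in [7, 10, 12], and the structure of the solution map is studied in [2, 5, 14]. The lower bounds of [6, 7] concern the number of oracle calls. Vicol et al. [19] show that a warm-started lower iterate retains information about the upper trajectory. We know of no earlier sharp growth rate for the resulting displacement.

**Pseudoinverse lifts.** In robotics, pseudoinverse control is known to turn closed task paths into open joint paths [11]. Shamir and Yomdin [17] characterize repeatability by an integrability condition, of which $\mathrm d\omega=0$ is an instance. In those works the driving path is prescribed. Here it must decrease a fixed smooth function, and that constraint determines $\alpha$.

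**Gradient trajectories and critical values.** Smooth functions with spiralling gradient trajectories are classical [15, 1]. For analytic functions, bounded sequences satisfying strong descent conditions converge [1]. Path lengths under convexity or PL assumptions on the objective are studied in [9]. Our valley combines the classical spiral with Whitney's use of a fractal arc of critical points [21]. Our upper bound uses Yomdin's quantitative Sard theorem [22, 23]. Lemma 12 adapts a standard argument for equations driven by paths of finite $p$-variation [13, 8].

## B Comparison to Existing Works

The table lists the worst-case displacement of the lower iterate. In the last three rows the exponents are sharp.

| Setting | After $T$ steps | Until $\Vert\mathcal GF\Vert^2\le\varepsilon$ |
|---|---|---|
| Li et al. [12] | assumed bounded | assumed bounded |
| Square-summable steps | $T^{1/2}$ | $\varepsilon^{-1/2}$ |
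| This work, $d=k=2$ | $T^{1/3}$ | $\varepsilon^{-1/4}$ |
| This work, $2\le d\le k$ | $T^{(d-1)/(d-1+k)}$ | $\varepsilon^{-(d-1)/(2k)}$ |
| This work, $d>k$ | $T^{1/2}$ | $\varepsilon^{-1/2}$ |

## C Proofs

For a sequence in a metric space, $\|x\|_{p,[i,j]}^p$ denotes the maximum of $\sum_l\operatorname{dist}(x_{t_l},x_{t_{l+1}})^p$ over increasing sequences of indices in $[i,j]$. In coordinates we write $\Delta x_t=x_{t+1}-x_t$. We use five published results.

**(F1) Wedin [20].** Symmetric matrices satisfy $\|H'^\dagger-H^\dagger\|\le3\max\{\|H^\dagger\|,\|H'^\dagger\|\}^2\|H'-H\|$.

**(F2) Yomdin [22, 23].** Let $Q$ be a polynomial of degree less than $k$ on a ball of radius $h$ in $\mathbb R^d$, and let $a>0$. The values of $Q$ on $\{\|\nabla Q\|\le a\}$ are covered by $C(d,k)$ intervals of length $ah$.

**(F3) Young [24].** For $1\le p<2$, matrices $N_t$ and vectors $x_t$,

$$\Big\|\sum_{i\le t<j}(N_t-N_i)\Delta x_t\Big\|\le C_p\|N\|_{p,[i,j]}\|x\|_{p,[i,j]}.$$

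**(F4) Assouad [3, Section 4].** If $1\le D<n$ or $D=n=1$, there is a map $\chi:[0,1]\to\mathbb R^n$ with

$$c|a-b|^{1/D}\le\|\chi(a)-\chi(b)\|\le C|a-b|^{1/D}.$$

**(F5) Whitney extension [18, Chapter VI].** Assign to each point $x$ of a compact set $Z\subset\mathbb R^d$ a polynomial $Q_x$ of degree less than $k$, with uniformly bounded coefficients. Suppose

$$\|\nabla^j(Q_x-Q_{x'})(x')\|\le C\|x-x'\|^{k-j}\qquad(x,x'\in Z,\ 0\le j<k).$$

Then some function on $\mathbb R^d$, whose derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz, has Taylor polynomial $Q_x$ at each $x\in Z$.

### C.1 Supporting lemmas

Fix a descent run with upper iterates in $K$. Let $\bar y_t$ be a point of $S(x_t)$ nearest to $y_t$, and put

$$N_t=N(x_t,\bar y_t),\qquad\epsilon_t=\operatorname{dist}(y_t,\bar y_t)+\operatorname{dist}(x_t,x_{t+1}).$$

Since $\Psi_t\ge\min_KF$, conditions (D1) and (D3) give $\sum_t\epsilon_t^2\le C$.

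**Lemma 10 (One step follows the lift).** *We have $\operatorname{dist}(\bar y_t,\bar y_{t+1})\le C\epsilon_t$. If $\epsilon_t$ is below a fixed positive constant, then in any product of normal charts centered within $r_0/2$ of $(x_t,\bar y_t)$,*

$$\bar y_{t+1}-\bar y_t=N_t\Delta x_t+O(\epsilon_t^2).\tag{7}$$

*In Euclidean space, (7) holds for every $t$.*

*Proof.* The bounds on $H$ and $B$ give, in turn,

$$\|\mathcal G_yg(x_t,y_t)\|\le C\epsilon_t,\qquad\operatorname{dist}(y_t,y_{t+1})\le C\epsilon_t,\qquad\|\mathcal G_yg(x_{t+1},y_{t+1})\|\le C\epsilon_t.$$

The error bound then gives $\operatorname{dist}(y_{t+1},\bar y_{t+1})\le C\epsilon_t$, and the first claim follows.

Evaluate $H,B$ at $(x_t,\bar y_t)$ and $H'$ at $(x_{t+1},\bar y_{t+1})$. The Christoffel symbols of the chart are bounded. Hence $\operatorname{Exp}_y(v)=y+v+O(\|v\|^2)$ and $H'=H+O(\epsilon_t)$. For the same reason, within distance $O(\epsilon_t)$ of $(x_t,\bar y_t)$,

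$$\mathcal G_yg(x,y)=H(y-\bar y_t)+B(x-x_t)+O(\epsilon_t^2).\tag{8}$$

Each of the following three vectors lies within $O(\epsilon_t^2)$ of $\operatorname{range}H$:

- $y_t-\bar y_t$, because a shortest geodesic meets $S(x_t)$ orthogonally;
- $y_{t+1}-y_t$, by (8) and (D3);
- $\bar y_{t+1}-y_{t+1}$, because orthogonality to $S(x_{t+1})$ makes it $H'a+O(\epsilon_t^2)$ with $\|a\|=O(\epsilon_t)$.

Their sum $b=\bar y_{t+1}-\bar y_t$ therefore satisfies $b=H^\dagger Hb+O(\epsilon_t^2)$. Applying (8) at $(x_{t+1},\bar y_{t+1})$ gives $Hb=-B\Delta x_t+O(\epsilon_t^2)$, which proves (7). In Euclidean space, steps with $\epsilon_t$ above the fixed constant satisfy (7) by the first claim. ∎

An index interval $[a,b]$ is a *$\rho$-excursion* if $\operatorname{dist}(x_a,x_b)\ge\rho$. Its *drop* is $\Psi_a-\Psi_b$. Excursions are *disjoint* if they share no step.

**Lemma 11 (Counting excursions).** *Any family of disjoint $\rho$-excursions with drops in $[\delta,2\delta]$ has at most $C\rho^{-1}\delta^{-(d-1)/k}$ members.*

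*Proof.* Put $u_t=(\Psi_t-\Psi_{t+1})^{1/2}$. By (D1), both $r_t$ and $\operatorname{dist}(x_t,x_{t+1})$ are at most $C_1u_t$. Call step $t$ *slow* if $u_t\le4C_1\delta/\rho$. Since $\sum u_t^2\le2\delta$ on an excursion, its other steps have total length at most $\rho/2$.

Drops are bounded, so for a suitable $c$ the number $h=c\delta^{1/k}$ is at most $\min\{1,r_0/2\}$. Cover $K$ by $Ch^{-d}$ balls of radius $h$ centered in $K$, called cells. An excursion *visits* a cell if one of its slow steps starts there.

**Step 1: each cell has few visitors.** In normal coordinates on a cell, the Taylor polynomial of $F$ of degree $k-1$ approximates $F$ to $O(h^k)$ and its gradient to $O(h^{k-1})$. At a slow step, $\|\mathcal GF(x_t)\|\le C\delta/\rho$ and $0\le\Psi_t-F(x_t)\le r_t^2\le C\delta$.

By (F2), the values $\Psi_t$ at the visits to one cell lie in $C$ intervals of length $C\delta(1+h/\rho)$. The ranges $[\Psi_b,\Psi_a]$ of the excursions have disjoint interiors and length at least $\delta$. So at most $C(1+h/\rho)$ excursions visit the cell.

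**Step 2: each excursion visits many cells.** Every excursion visits at least one cell. Suppose $h\le\rho$. Then slow steps have length at most $C\delta/\rho\le Ch^{k-1}\le Ch$.

The intervals between consecutive values of $\operatorname{dist}(x_a,x_t)$ cover $[0,\rho]$. Those from slow steps cover a set of measure at least $\rho/2$. The slow steps starting in one cell cover at most $Ch$ of it. The excursion therefore visits at least $c\rho/h$ cells.

**Step 3: double counting.** Let the family have $n$ members. If $h\le\rho$, then $n\rho/h\le Ch^{-d}$. If $h>\rho$, then $n\le Ch^{-d}\,h/\rho$. In both cases $n\le Ch^{1-d}/\rho$. ∎

**Lemma 12 (Variation controls displacement).** *For $1<p<2$,*

$$\operatorname{dist}(y_1,y_{T+1})\le C\big(1+\|x\|^p_{p,[1,T+1]}\big).$$

*Proof.* Define

$$\Omega(i,j)=\|x\|_{p,[i,j]}^p+\sum_{i\le t<j}\epsilon_t^2.$$

This function is superadditive over adjacent intervals. We claim that, for a small constant $\Omega_0\le1$, the condition $\Omega(a,b)\le\Omega_0$ implies $\operatorname{dist}(\bar y_a,\bar y_b)\le C\Omega_0^{1/p}$.

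Use normal coordinates at $(x_a,\bar y_a)$ and induct on $b$. The induction hypothesis and the first claim of Lemma 10 place all points $(x_t,\bar y_t)$, $a\le t\le b$, within a small fixed fraction of the chart radius.

Let $Y=\|\bar y\|_{p,[a,b]}$. Applying (F1) in a smooth orthonormal frame shows that $N$ is bounded and Lipschitz on the solution graph in this chart. Hence $\|N\|_{p,[a,b]}\le C(1+Y)$. Summing (7) and using (F3), we obtain

$$\|\bar y_j-\bar y_i\|\le C(1+Y)\,\Omega(i,j)^{1/p}\qquad(a\le i<j\le b).$$

Superadditivity gives $Y\le C(1+Y)\Omega_0^{1/p}$, with $C$ independent of $\Omega_0$. For small $\Omega_0$ this yields $Y\le2C\Omega_0^{1/p}$, completing the induction.

Now partition $[1,T+1]$ greedily, ending a piece as soon as its value of $\Omega$ exceeds $\Omega_0$. There are at most $1+\Omega(1,T+1)/\Omega_0$ pieces. On each piece $\bar y$ moves by at most $C$: apply the claim to all steps but the last, and Lemma 10 to the last. Finally, $\operatorname{dist}(y_t,\bar y_t)\le\sqrt\Lambda$ for all $t$. ∎

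### C.2 Proof of Theorem 5

Suppose first that $s=1$. Lemma 10 and Cauchy–Schwarz give $\operatorname{dist}(y_1,y_{T+1})\le C\sqrt T$. If $\|\mathcal GF(x_t)\|^2\ge\varepsilon$ for all $t\le T$, then (D1) gives $T\le C/\varepsilon$. Both claims follow.

Now let $s=(d-1)/k<1$, and consider $n$ disjoint $\rho$-excursions. Summing Lemma 11 over dyadic ranges shows that at most $C\rho^{-1}\delta^{-s}$ of them have drop at least $\delta$.

At least half of the excursions have at most $2T/n$ steps. By (D1) and Cauchy–Schwarz, each of these has drop at least $c\rho^2n/T$. Therefore

$$n\le C\rho^{-1}(\rho^2n/T)^{-s},\qquad\text{which gives}\qquad n\le CT^\alpha\rho^{-1-\alpha}.$$

By the arithmetic–geometric mean inequality, (D1) also implies

$$\Psi_t-\Psi_{t+1}\ge\frac2A\,r_t\operatorname{dist}(x_t,x_{t+1}).\tag{9}$$

If $r_t\ge\sqrt\varepsilon$ for all $t\le T$, every $\rho$-excursion thus has drop at least $c\sqrt\varepsilon\,\rho$. Then $n\le C\varepsilon^{-s/2}\rho^{-1-s}$.

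Let $V=T^\alpha$ in the first case and $V=\varepsilon^{-s/2}$ in the second. Since $\rho\le\operatorname{diam}K$ and $\alpha\le s$, both bounds read $n\le CV\rho^{-1-s}$.

Fix $p\in(1+s,2)$. Group the increments of any partition by their dyadic size $\rho$. This gives

$$\|x\|_{p,[1,T+1]}^p\le CV\sum_{\rho=2^j\le\operatorname{diam}K}\rho^{\,p-1-s}\le CV.$$

Lemma 12 completes the proof. ∎

### C.3 A valley that every descent run must follow

Let $\Gamma$ be the unit circle in the first two coordinates of $\mathbb R^d$.

**Proposition 13.** *Let $d,k\ge2$, $0<s'<s$, $A\ge1$ and $0<\iota\le1/10$. Let $\omega$ be a smooth one-form near $\Gamma$ with $\oint_\Gamma\omega\ne0$. There is a bounded $F\in C^{k-1,1}(\mathbb R^d)$ with $\|\nabla F\|\le1/4$ and $1$-Lipschitz gradient, together with a nonempty open set $\mathcal O$ and $E_*>0$, such that the following holds.*

*For every sequence $(x_t,E_t)$ satisfying (D1) and (D2) with $x_1\in\mathcal O$ and $E_1\le E_*$, there are numbers $\theta_t\ge1$ with:*

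*(a) $\operatorname{dist}(x_t,\Gamma)\le\iota$ and $c\theta_t^{-1/s'}\le\|\nabla F(x_t)\|\le\iota$;*

*(b) $\theta_1\le C$, $\ |\theta_{t+1}-\theta_t|\le2\|\Delta x_t\|$, and $\theta_T\ge c(\gamma T)^{\alpha'}$;*

*(c) $\sum_t\|\Delta x_t\|^2\le C\gamma$ and $\big|\sum_{t<T}\omega(x_t)[\Delta x_t]\big|\ge c\theta_T-C$.*

*The constants do not depend on $\gamma$ or on the sequence.*

*Proof.* **Step 1: the cross-section.** Put $\beta=1/s'>1$. Since $ks'<\min\{k,d-1\}$, we can choose $D$ with $ks'<D\le k$ for which (F4) applies in $\mathbb R^{d-1}$. Define

$$\eta=\frac{\beta D}{k}-1>0,\qquad h(\theta)=\theta^{-\beta/k},\qquad\Theta(\theta,\theta')=\Big(\int_\theta^{\theta'}h^D\Big)^{1/D}.$$

Then $\theta^{-\eta}-\theta'^{-\eta}=\eta\,\Theta^D$. Translate and scale the arc in (F4) so that $\chi(0)=0$ and $\pi_0(\theta)=\chi(\theta^{-\eta})$ satisfies

$$12\,\Theta(\theta,\theta')\le\|\pi_0(\theta)-\pi_0(\theta')\|\le C\,\Theta(\theta,\theta').$$

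Convolve $\pi_0$ with a smooth probability density of sufficiently small fixed width. The result $\pi$ satisfies $\|\pi-\pi_0\|\le h/2$. It also satisfies $\|\pi^{(j)}\|\le C_jh$ for $j\ge1$, because derivatives of the density have integral zero.

For $\xi\in\mathbb R^{d-1}$ with $\|\xi\|\le1/10$, use the cylindrical coordinates

$$X(\theta,\xi)=\big((1+\xi_1)\cos\theta,\ (1+\xi_1)\sin\theta,\ \xi_2,\dots,\xi_{d-1}\big).$$

For a large $\theta_0$ and $j=1,2$, define the tubes

$$\mathcal T_j=\{X(\theta,\xi):\ \theta\ge\theta_0-j,\ \|\xi-\pi(\theta)\|\le jh(\theta)\}.$$

We assign $\theta=\infty$ and $\xi=0$ to points of $\Gamma$.

Let $x,x'\in\mathcal T_2\cup\Gamma$ have coordinates with $\theta$ finite and $\theta'\ge\theta+1$. For large $\theta_0$ we have $\Theta(\theta,\theta')\ge h(\theta)/2$. Hence

$$\|x-x'\|\ge\|\xi-\xi'\|\ge12\Theta-5h(\theta)\ge2\Theta\ge h(\theta).\tag{10}$$

In particular, distinct turns are disjoint, and the real angle $\theta$ is well defined on $\mathcal T_2$.

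**Step 2: the function.** On $\mathcal T_2$ define

$$F_0=\int_\theta^\infty h^k+h(\theta)^{k-2}\|\xi-\pi(\theta)\|^2.$$

The integral converges because $\beta>1$. The bounds on $\pi^{(j)}$ give $\|\nabla^jF_0\|\le Ch^{k-j}$ for $1\le j\le k$.

On the compact set $Z=\mathcal T_1\cup\Gamma$, prescribe the Taylor polynomials of $F_0$ on $\mathcal T_1$ and zero on $\Gamma$. We check (F5) for $x,x'\in Z$ with $\theta\le\theta'$ and $\theta$ finite.

- Suppose $\theta'\ge\theta+1$. Since $D\le k$, we have $\int_\theta^{\theta'}h^k\le h(\theta)^{k-D}\Theta^D\le C\Theta^k$. By (10), the two prescribed values differ by at most $C\|x-x'\|^k$. Each prescribed derivative of order $j\ge1$ is at most $C\|x-x'\|^{k-j}$. These bounds imply the condition.
- Suppose $\theta'<\theta+1$ and $\|x-x'\|\ge h(\theta)/10$. The same bounds hold, because the values differ by at most $3h(\theta)^k$.
- In the remaining case the segment $[x,x']$ lies in $\mathcal T_2$, and Taylor's theorem applies.

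Let $F$ be the extension multiplied by a constant $c_0\le1$. Choose $c_0$ so that $\|\nabla F\|\le1/4$, $\nabla F$ is $1$-Lipschitz, and $A\sqrt{10c_0}\le1/10$. On $\mathcal T_1$ we then have $F=\ell(\theta)+W$, where

$$b(\theta)=c_0\theta^{-\beta},\qquad\ell(\theta)=\int_\theta^\infty b,\qquad W=\frac b{h^2}\|\xi-\pi(\theta)\|^2.$$

Note that $b=c_0h^k\le c_0h^2$. For all large $\theta$,

$$\max\Big\{\frac b2,\ \frac{2\sqrt{bW}}h\Big\}\le\|\nabla F\|\le\frac{3b}h.\tag{11}$$

Indeed, $\|\nabla_\xi F\|=2\sqrt{bW}/h\le2b/h$ and $|\partial_\theta F|\le Cb$. The derivative in the coordinate direction $(1,\pi')$ is at most $-b$, and that direction has Euclidean length at most $2$.

**Step 3: trapping.** Let $\theta_*\ge\theta_0+3$ be large, and set

$$\mathcal O=\{X(\theta,\xi):\theta_*<\theta<\theta_*+1,\ \|\xi-\pi(\theta)\|<h(\theta)/4\},\qquad E_*=b(\theta_*+1)/8.$$

We prove by induction that $x_t\in\mathcal T_1$, that its angle satisfies $\theta_t\ge\theta_1-1$, and that

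$$J_t:=\Psi_t-\ell(\theta_t)-b(\theta_t)/4\le0.\tag{12}$$

Inequality (12) says that $W_t+E_t\le b(\theta_t)/4$, which holds at $t=1$.

Assume the claim at $t$, and evaluate $b,h$ at $\theta_t$. Then $\|\xi_t-\pi(\theta_t)\|\le h/2$, and (11) gives $r_t^2\le10b\le10c_0h^2$. By (D2), $\|\Delta x_t\|\le h/10$. Since $\|\pi'\|\le Ch$, it follows for large $\theta_*$ that $x_{t+1}\in\mathcal T_1$ and $|\theta_{t+1}-\theta_t|\le2\|\Delta x_t\|$.

The derivative of $\ell+b/4$ has magnitude at most $2b$ between these angles. So (9) gives

$$J_{t+1}-J_t\le\big(4b-2r_t/A\big)\|\Delta x_t\|.$$

If $W_t+E_t<b/8$, then $J_t<-b/8$, while the increase is at most $4bh/10\le b/8$. Otherwise, (11) and $b\le h^2$ give

$$r_t^2\ge\frac b{h^2}(W_t+E_t)\ge\frac{b^2}{8h^2}\ge4A^2b^2$$

for large $\theta_*$, and so $J_{t+1}\le J_t$. In both cases (12) holds at $t+1$.

Finally, $\ell(\theta_{t+1})\le\Psi_1\le\ell(\theta_1-1)$, so $\theta_{t+1}\ge\theta_1-1$. This completes the induction. Part (a) follows from (11) once $\theta_*$ is large.

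**Step 4: speed and length.** Define $\sigma_t$ by $\ell(\sigma_t)=\Psi_t$. This sequence is nondecreasing, and (12) gives $\theta_t-1\le\sigma_t\le\theta_t$. Hence $r_t\ge b(\theta_t)/2\ge b(\sigma_t)/4$.

We also have $\Psi_t-\Psi_{t+1}\le b(\sigma_t)(\sigma_{t+1}-\sigma_t)$. Combining this with (D1) and with (9), respectively, yields

$$\sigma_{t+1}-\sigma_t\ge\frac{\gamma\,b(\sigma_t)}{16A},\qquad\|\Delta x_t\|\le2A(\sigma_{t+1}-\sigma_t).$$

The first inequality implies $\sigma_{t+1}^{1+\beta}-\sigma_t^{1+\beta}\ge\gamma c_0/(16A)$. Since $\alpha'=1/(1+\beta)$, this proves (b). The second gives $\sum_{t<T}\|\Delta x_t\|\le2A\theta_T$. Since $\Psi_t>0$, condition (D1) also gives $\sum_t\|\Delta x_t\|^2\le A\gamma\Psi_1$.

**Step 5: the line integral.** Near $\Gamma$, write

$$\omega=a_0(\theta)\,\mathrm d\theta+\sum_ja_j(\theta)\,\mathrm d\xi_j+O(\|\xi\|)$$

with periodic coefficients. The mean $\bar\omega$ of $a_0$ is nonzero. Since $a_j\,\mathrm d\xi_j=\mathrm d(a_j\xi_j)+O(\|\xi\|)$, there is a smooth single-valued function $\varphi$ with

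$$\omega=\bar\omega\,\mathrm d\theta+\mathrm d\varphi+O(\|\xi\|).$$

Summing along the run and using Step 4,

$$\Big|\sum_{t<T}\omega(x_t)[\Delta x_t]-\bar\omega(\theta_T-\theta_1)\Big|\le C+C_\omega A\,\theta_T\sup_t\|\xi_t\|,$$

where $C_\omega$ depends only on $\omega$. The supremum tends to zero as $\theta_*\to\infty$. Choosing $\theta_*$ so that the last term is at most $|\bar\omega|\theta_T/2$ proves (c). ∎

### C.4 Proof of Theorem 6

**Part (i).** Put $P=\bar\zeta e^{iq}$. On the solution graph, $\mathrm dz=iP\,\mathrm dq+e^{iq}\,\mathrm d\bar\zeta$. The tangent to $S(x)$ has $(u,z,q)$-components $(0,iP,1)$. The lift $N$ is tangent to the graph and orthogonal to this vector, so its $q$-component is

$$\omega=\frac{x^{(1)}\mathrm dx^{(2)}-x^{(2)}\mathrm dx^{(1)}}{1+|\zeta|^2},\qquad\oint_\Gamma\omega=\pi.$$

Take $F,\mathcal O,E_*$ from Proposition 13 with this form and $\iota=1/10$. Then $\|x_t\|\le1.1$. Let $\bar q_t$ be the last coordinate of $\bar y_t$. Summing (7) gives

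$$\bar q_T-\bar q_1=\sum_{t<T}\omega(x_t)[\Delta x_t]+O(1).$$

Hence $\|y_T-y_1\|\ge c\theta_T-C$. Parts (a) and (b) of the proposition give the two stated bounds.

**Part (ii).** The exact Hessian and its coordinate finite-difference approximation are block diagonal, with the identity on the $u$-block. Since $f$ depends only on $u$, the $(z,q)$-components of $v_t$ stay zero. We identify $v_t$ with its $u$-component. The cross-derivative probe is exact in these directions, and (2) becomes

$$x_{t+1}=x_t-\gamma v_t,\qquad u_{t+1}=u_t-\lambda(u_t-x_t),\qquad v_{t+1}=(1-\tau)v_t+\tau\nabla F(u_t).$$

The ball projection is inactive, since $v_t$ is a convex combination of gradients of $F$. In particular, $\|v_t\|\le1/4$.

Let $a_t=u_t-x_t$ and $e_t=v_t-\nabla F(x_t)$. Smoothness of $F$ and convexity of the squared norm give

$$\begin{aligned}
F(x_{t+1})&\le F(x_t)-\tfrac\gamma2\|\nabla F(x_t)\|^2+\tfrac\gamma2\|e_t\|^2-\tfrac{\gamma(1-\gamma)}2\|v_t\|^2,\\
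\|a_{t+1}\|^2&\le(1-\lambda)\|a_t\|^2+\tfrac{\gamma^2}\lambda\|v_t\|^2,\\
\|e_{t+1}\|^2&\le(1-\tau)\|e_t\|^2+2\tau\|a_t\|^2+\tfrac{2\gamma^2}\tau\|v_t\|^2.
\end{aligned}$$

Set $E_t=\frac{3\gamma}\lambda\|a_t\|^2+\frac\gamma\tau\|e_t\|^2$, so that $E_1=0$. Using $\gamma\le\min\{\lambda,\tau\}/4\le1/12$, we obtain

$$\Psi_t-\Psi_{t+1}\ge\tfrac\gamma2\big(\|\nabla F(x_t)\|^2+\|e_t\|^2\big)+\gamma\|a_t\|^2+\tfrac\gamma8\|v_t\|^2.$$

This proves (D1) with $A=8$ and shows that $\sum_t\|a_t\|^2<\infty$. Also, $\gamma\|v_t\|\le\|\nabla F(x_t)\|+\sqrt{E_t}\le2r_t$, which is (D2). Proposition 13 now gives $|\zeta(x_t)|\le1.1$.

For (D3), let $\varrho=z-P$. The Hessian of $\frac12|\varrho|^2$ in $(z,q)$ is within $|\zeta||\varrho|$ of a matrix with eigenvalues $0$, $1$ and $1+|\zeta|^2$. Its norm is therefore at most $3$ when $|\varrho|\le1/2$.

Suppose $|\varrho_t|\le1/8$. The lower step then stays in that region, so the descent lemma and the PL inequality give

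$$|\varrho_{t+1}|\le(1-\lambda/2)|\varrho_t|+\|\Delta x_t\|.$$

Since $\varrho_1=0$ and $\|\Delta x_t\|\le\lambda/16$, the bound $|\varrho_t|\le1/8$ holds for all $t$. The same recursion shows that $\varrho_t$ is square summable. As $\operatorname{dist}(y_t,S(x_t))^2\le\|a_t\|^2+|\varrho_t|^2$, condition (D3) follows.

Along the run, every Hessian eigenvalue lies in $[-0.14,0.14]\cup[0.86,\infty)$. This is the spectral margin claimed in Remark 7. ∎

### C.5 Proof of Theorem 8

Write $\nu_t=\nu(x_t)$ and $H_t=M(x_t)^\top M(x_t)$. Decompose

$$y_t=y^0(x_t)+q_t\nu_t+e_t,\qquad e_t\perp\nu_t.$$

The lower step gives $y_{t+1}=y^0(x_t)+q_t\nu_t+(I-\lambda H_t)e_t$. On a window $[t_0,T]$, put

$$R=1+\max_{t_0\le t\le T}\|y_t\|,\qquad\Sigma=\sum_{t_0\le t<T}\|\Delta x_t\|^2.$$

We have $q_{t+1}-q_t=\langle\nu_{t+1}-\nu_t,y_{t+1}\rangle$ and $\langle\nu_{t+1}-\nu_t,\nu_t\rangle=O(\|\Delta x_t\|^2)$. Smoothness of $y^0$ and $\nu$ therefore gives

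$$\begin{aligned}
q_{t+1}-q_t&=\omega(x_t)[\Delta x_t]+O\big(R\|\Delta x_t\|^2+\|e_t\|\|\Delta x_t\|\big),\\
\|e_{t+1}\|&\le(1-\lambda\mu)\|e_t\|+CR\|\Delta x_t\|.
\end{aligned}\tag{13}$$

By the second line, the $\ell^2$ norm of $(e_t)$ on the window is at most $(\|e_{t_0}\|+CR\sqrt\Sigma)/(\lambda\mu)$. Summing the first line, we get for every $t$ in the window

$$\Big|q_t-q_{t_0}-\sum_{t_0\le j<t}\omega(x_j)[\Delta x_j]\Big|\le\frac C\lambda\big(\|e_{t_0}\|\sqrt\Sigma+R\Sigma\big).\tag{14}$$

**Part (i).** On the ball, $\omega=\mathrm d\varphi$ for a function $\varphi$ with bounded derivatives. The sum in (14) is therefore bounded. Choose $t_0$ so that the whole tail $\sum_{t\ge t_0}\|\Delta x_t\|^2$ is sufficiently small. Then (14) and the bound on $e_t$ give $R\le C+R/2$, with $C$ independent of $T$. So the iterates are bounded.

**Part (ii).** Choose a point $x_0$ at which $\mathrm d\omega\ne0$. Since $\mathrm d\omega=\sum_j\mathrm dy^0_j\wedge\mathrm d\nu_j$, we have $\|\mathrm d\nu\|\ge c$ near $x_0$. By Stokes' theorem, a small circle $x_0+\rho_0Q\Gamma$ with a suitable orthogonal $Q$ has nonzero $\omega$-integral.

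Apply Proposition 13 to the pullback of $\omega$, with $A=4$ and a small $\iota$ fixed below. Call the resulting function $\widetilde F$, and define

$$F(x_0+\rho_0Q\widetilde x)=L\rho_0^2\,\widetilde F(\widetilde x).$$

Choose $x_1$ with $\widetilde x_1\in\mathcal O$. As $\nabla_yf=0$ and $v_1=0$, we have $v_t=0$ and $w_t=\nabla F(x_t)$. Thus $\widetilde x_t$ is gradient descent on $\widetilde F$ with stepsize $\gamma L\le1$. It satisfies (D1) and (D2) with $E_t=0$ and $A=4$, so $x_t$ stays near the circle.

Take $t_0=1$. Then $e_1=0$, $q_1=0$ and $\Sigma\le C\gamma\le C\lambda$. Inequality (14) and Proposition 13(c) give $c\theta_T-C\le CR$. Since $R\ge1$, Proposition 13(b) proves (5), with a constant independent of the stepsizes.

It remains to prove (6). By Proposition 13(a), $\|\Delta x_t\|\le C\gamma\iota$. The second line of (13) then gives $\|e_t\|\le C\iota R$. Differentiating $H\nu=0$ gives $(\mathrm dH)\nu=-H\,\mathrm d\nu$, whose norm is at least $\mu\|\mathrm d\nu\|$. Since $\nabla_yg=Hy-M^\top m$,

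$$\|\nabla^2_{xy}g(x_t,y_t)\|\ge c|q_t|-C(1+\|e_t\|).$$

The constants in this paragraph do not depend on $\iota$. Fix $\iota$ small and evaluate at a time when $\|y_t\|=R-1$. The right-hand side is then at least $c'R-C$.

The stepsize condition, together with $\gamma\le1/L$, now gives $\gamma\le CR^{-2}$. By (5), $\gamma\le C(\gamma T)^{-2\alpha'}$, that is,

$$\gamma T\le CT^{1/(1+2\alpha')}.$$

Finally, for $t\le1+1/(\gamma L)$, Proposition 13(b) gives $\theta_t\le\theta_1+1/2$. Part (a) then gives $\|\nabla F(x_t)\|\ge c$ for these $t$. Hence

$$\frac1T\sum_{t=1}^T\|\nabla F(x_t)\|^2\ge c\min\Big\{1,\frac1{\gamma T}\Big\}\ge c\,T^{-1/(1+2\alpha')}.\qquad∎$$
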